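# Formation of Robust Multi-Agent Networks in Logarithmic Time Through Self-Renewing Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local rewiring can turn a fragile interaction graph into a robust one. We ask how fast this can be done when degrees must stay bounded and the agents do not know the network size $n$. We study a memoryless rule that keeps a connected base graph of bounded degree. In every round, it replaces about $\epsilon n$ extra links by links to the ends of random walks of a sufficiently large constant length. We prove that after $O(\log n)$ rounds, with high probability, every set of $s\le n/2$ agents has $\Omega(s/\log(en/s))$ outgoing links. This is the guarantee known for $\epsilon n$ links drawn uniformly from the whole network, and it gives algebraic connectivity $\Omega(1/\log^2 n)$. When the base graph is a path, all three bounds are tight up to constants. The result persists if the base graph is locally rewired, independently of the extra links, while an adaptive adversary steers the walks with bounded-degree links of its own. As an application, with $2p\ge4$ further links per agent that the adversary does not observe, the agents form a random $2p$-regular multigraph in $O(\log^8 n)$ rounds.

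## I. Introduction

The tolerance of a multi-agent system to failures and attacks is limited by the cuts of its interaction graph. If a large group of agents has few outgoing links, then a few faults can isolate it. Links are costly, so one wants graphs that are sparse and have no such bottlenecks. Random graphs have both properties, but sampling them directly requires agents to find partners anywhere in the network.

Yazıcıoğlu, Egerstedt and Shamma [1] showed that local operations suffice in the limit. Their graph grammar turns any connected graph of average degree $k>2$ into a random $m$-regular graph with $m\in[k,k+2]$. For this purpose they give each agent a budget of one extra link, which may be created and later withdrawn. They do not bound the time needed to become robust.

This paper shows that a small part of that budget yields robustness in logarithmic time. In each round, the extra links, called *shortcuts*, are redrawn by walks of constant length on the current graph. The rule is the same in every round and does not depend on $n$. For any connected base graph of bounded degree and a sufficiently large walk length, we prove (Theorem 5.4) that after $O(\log n)$ rounds, with high probability,

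$$
|\partial S|\ \ge\ \frac{c\,|S|}{\log(en/|S|)}\qquad\text{for all } S \text{ with } 1\le|S|\le n/2. \tag{1}
$$

In particular, isolating a constant fraction of the agents requires the removal of a linear number of links. The base graph may be a tree. It may also change in every round, provided that removed edges keep short detours and the changes do not depend on the shortcuts.

The difficulty is that, at bounded degree, the sampling fails at a constant fraction of locations in every round. Small new bottlenecks therefore keep appearing, and conductance does not improve from round to round. We instead trace a cut backward through all the rounds. A small final cut forces the failures to form large connected sets in space and time, and we show that such sets are unlikely.

The graph in (1) is not regular, and its small sets need not have constant expansion. Theorem 5.6 recovers both properties on a separate set of links, in polylogarithmic time. We do not bound the convergence time of the grammars of [1] themselves.

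Section II reviews earlier work, and Section III fixes notation. Section IV presents the rule and analyzes one round. Section V analyzes the dynamics. Section VI shows that the bounds are tight, and Section VII concludes.

## II. Related Work

The link randomization rule in [1] is the flip of Mahlmann and Schindelhauer [2]. Polynomial mixing bounds for the flip chain are given in [3]. Flips turn a connected $d$-regular graph into an expander in $O(n^2d^2\sqrt{\log n})$ steps if $d=\Omega(\log n)$ [4], and in $O(nd\log^2n)$ steps if $d=\Omega(\log^2 n)$ [5].

The closest work is that of Götte, Hinnenthal, Scheideler and Werthmann [6], from which we take the idea of repeatedly redrawing links by walks of constant length. They reach constant conductance in $O(\log n)$ rounds. Their agents know a bound on $\log n$, and both the degree and the minimum cut are first raised to $\Omega(\log n)$. Our analysis works with at most two shortcuts per agent and with minimum cut one.

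Massoulié and Varloot [7] obtain polylogarithmic mixing for pointers attached to a fixed cycle, using alternating phases whose length depends on $n$. Section V-C uses their idea of shuffling link ends by an interchange process. Protocols with identifiers and memory can build bounded-degree networks of small diameter [8], or expanders [9], in polylogarithmic time. To our knowledge, no $O(\log n)$ bound was known for a memoryless rule of bounded degree and constant radius.

Krivelevich, Reichman and Samotij [10] proved (1) for a connected graph with a linear number of uniformly random edges added. We show that this global randomness is unnecessary for bounded-degree graphs. Our partition into connected cells also appears in their work.

The proof draws on three further ideas. Walks amplify cuts [11], a cut can be improved by a maximum flow [12], and noisy dynamics can be controlled by tracing errors backward in time [13].

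## III. Preliminaries

All graphs have the same node set $V$, with $|V|=n$. Except in Section V-C they are simple. We fix an order on $V$, used only in the analysis. For $S\subseteq V$, let $\partial_GS$ be the set of edges of $G$ with exactly one end in $S$. Logarithms are natural, and $\triangle$ denotes symmetric difference.

The algebraic connectivity $\alpha(G)$ is the second-smallest eigenvalue of the Laplacian $L(G)$. If $G$ has maximum degree at most $D$ and $n\ge4$, Cheeger's inequality [14] states that

$$
\alpha(G)\ \ge\ \frac1{2D}\Big(\min_{1\le |S|\le n/2}\frac{|\partial_G S|}{|S|}\Big)^2. \tag{2}
$$

The *lazy walk* on $G$ crosses each incident edge with probability $1/(2D)$ and otherwise stays in place. Its transition matrix $I-L(G)/(2D)$ is doubly stochastic.

A connected graph with maximum degree at most $\Delta\ge 2$ and $n\ge K$ can be partitioned into connected sets, called *cells*, with sizes in $[K,\Delta K]$. To see this, root a spanning tree at a leaf and repeatedly remove a minimal rooted subtree with at least $K$ nodes. Each removed subtree has at most $1+(\Delta-1)(K-1)$ nodes. Merge the final remainder, of fewer than $K$ nodes, into an adjacent cell.

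## IV. Decentralized Formation of Well-Connected Graphs

### A. Problem Formulation

Fix integers $\Delta\ge2$ and $\rho\ge1$, and let $0<\epsilon\le1/20$. At time $t=0,1,\dots$ there are three kinds of links.

1. The *base graph* $B_t$ is connected and has maximum degree at most $\Delta$. The ends of each edge of $B_t$ are joined in $B_{t+1}$ by a path of length at most $\rho$. We fix one such path and call it the *detour* of the edge. The sequence $(B_t)$ is deterministic.
2. The *shortcuts* form a graph $M_t$ of maximum degree at most 2. The initial graph $M_0$ is arbitrary.
3. The *adversarial links* form a graph $A_t$ of maximum degree at most $\Delta$. It is chosen with knowledge of the whole past, including $M_t$, and it may be empty.

Put
$$H_t=B_t\cup M_t,\qquad G_t=H_t\cup A_t,\qquad D=2\Delta+2.$$
The agents walk on $G_t$, but the guarantee must hold for $H_t$. Thus the adversary can redirect the walks, and its links earn no credit.

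By conditioning, random base sequences generated independently of the shortcut process are also covered. For instance, the degree-balancing and randomizing grammar $\Phi_{RR}$ of [1] may run on the base graph at the same time, with $\rho=2$.

> **Algorithm 1: Shortcut Renewal** (round $t$, walk length $\ell$)
>
> 1. Each agent independently emits one token with probability $\epsilon$.
> 2. Each token independently takes $\ell$ steps of the lazy walk on $G_t$.
> 3. A token is *lone* if no other token stops at the same agent.
> 4. $M_{t+1}$ joins the origin and the destination of each lone token, when these differ. The old shortcuts are dropped.

The origin and destination of a token are its two *ends*. An agent forwards all the tokens it holds in each step, and their expected number is $\epsilon$. Each agent is an end of at most two lone tokens, and $\mathbb E|M_{t+1}|\le\epsilon n$. We write $\mathcal F_t$ for the information available after $A_t$ is chosen and before the tokens of round $t$ are drawn.

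The analysis uses the constants
$$
K=\lfloor \ell^{1/5}\rfloor,\qquad h=\Big\lfloor\frac{\epsilon K}{80D}\Big\rfloor,\qquad \kappa=4\Delta^{\rho+2},\qquad \Lambda=\Big\lceil\frac{640\kappa D}{\epsilon}\Big\rceil .
$$
Since $\Lambda$ does not depend on $\ell$, all sufficiently large $\ell$ satisfy

$$
\Lambda h\ge4\kappa K,\qquad \Lambda D\Delta K^2\le\sqrt\ell . \tag{3}
$$

Two later conditions, (7) and (8), also hold for all large $\ell$. For each $t$, fix a partition $\mathcal P_t$ of $B_t$ into cells.

### B. Cut Smoothing

In the rest of this section, we fix a round $t$ and condition on $\mathcal F_t$.

An *atom* is an edge of $G_t$ or a cell of $\mathcal P_t$. An edge has *mass* $\Lambda$, and a cell has mass 1. The total mass of a set $Q$ of atoms is $m(Q)$.

A walk *touches* the edges that it traverses and the cells that contain its ends. It is *$Q$-odd* if the following sum is odd: its number of traversals of edges in $Q$, plus the number of its two ends that lie in cells of $Q$. Let $\mu(Q)$ be the expected number of $Q$-odd tokens, and let $X(Q)$ be the number of lone $Q$-odd tokens.

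Let $R$ be a union of cells. A *smoothing* of $R$ is a union of cells $S'$ that minimizes
$$
\Lambda|\partial_{G_t}S'|+\#\{\text{cells in }S'\triangle R\}.
$$
The *atoms of the smoothing* are the edges of $\partial_{G_t}S'$ and the cells in $S'\triangle R$. The next lemma applies to every subset of these atoms, which will let us treat different parts of a cut separately.

**Lemma 4.1.** *Every set $Q$ of atoms of a smoothing satisfies $\mu(Q)\ge10h\,m(Q)$.*

*Proof.* We first construct many $Q$-odd paths. Form a flow network whose nodes are the cells, a source and a sink. Add an arc of capacity $K$ from the source to each cell in $R$, and from each other cell to the sink. Give each edge of $G_t$ between different cells capacity $\Lambda K$.

Then $S'$ defines a minimum cut, whose arcs correspond to the atoms of the smoothing. A maximum flow saturates this cut and decomposes into weighted simple paths, each crossing the cut exactly once. Keep the paths that cross at an atom of $Q$. Their total weight is $Km(Q)$.

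Lift these paths to $G_t$. Spread the ends of each path uniformly over its first and last cells, and use simple paths of base edges inside cells. The lifted paths have three properties.

- Each is $Q$-odd, because it crosses the minimum cut exactly once, at an atom of $Q$.
- Each node is an end of paths of total weight at most 1.
- Each edge carries weight at most $\Lambda K\cdot D\Delta K\le\sqrt\ell$. Indeed, every path visiting a cell uses one of the at most $D\Delta K$ edges leaving it.

Next we express $\mu(Q)$ through a signed Laplacian. Let $\tau(v)=-1$ on the cells in $Q$ and $\tau(v)=1$ elsewhere. Put $\sigma_{uv}=-\tau(u)\tau(v)$ if $uv\in Q$, and $\sigma_{uv}=\tau(u)\tau(v)$ otherwise. A walk is $Q$-odd exactly when the product of its signs is $-1$. Define the symmetric matrix $L_\sigma$ by
$$
x^TL_\sigma x=\sum_{uv\in G_t}(x_u-\sigma_{uv}x_v)^2 .
$$
The matrix $P=I-L_\sigma/(2D)$ has its spectrum in $[0,1]$. The vector $g=P^\ell\mathbf 1$ gives the expected sign of the walk from each node. Hence $|g_u|\le 1$, and $\mu(Q)=\epsilon z/2$, where
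$$z=\sum_u(1-g_u)=\mathbf 1^T(I-P^\ell)\mathbf 1 .$$
Since $\ell(1-x)x^{2\ell}\le1-x^\ell$ on $[0,1]$,
$$
\mathcal E:=g^TL_\sigma g\le 2Dz/\ell .
$$

Let $\psi(x)=2x-x|x|$ and $f_u=\psi(g_u)$. The function $\psi$ is odd, and $\psi'(x)=2(1-|x|)$. So, on $[-1,1]$,
$$
0\le 1-\psi(x)\le2(1-x),\qquad |\psi(x)-\psi(y)|\le2|x-y|\,(1-|x|+|x-y|).
$$
Using $(1-|x|)^2\le1-x$ and the Cauchy–Schwarz inequality, we get
$$
\sum_{uv\in G_t}|f_u-\sigma_{uv}f_v|\le2\sqrt{\mathcal E Dz}+2\mathcal E\le 7Dz/\sqrt\ell .
$$

Along a $Q$-odd path from $x$ to $y$, telescoping gives
$$
2\le(1-f_x)+(1-f_y)+\sum_{uv\text{ on the path}}|f_u-\sigma_{uv}f_v| .
$$
Summing over the weighted paths yields $2Km(Q)\le2z+7Dz\le8Dz$. Therefore $\mu(Q)\ge\epsilon Km(Q)/(8D)\ge10h\,m(Q)$. ∎

### C. Link Randomization

We now show that the number of odd tokens that become links is rarely far below its expected order.

**Lemma 4.2.** *Every set $Q$ of atoms satisfies $\mathbb E\,e^{-X(Q)/2}\le e^{-\mu(Q)/10}$.*

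*Proof.* Write $\mu=\mu(Q)$. The number $Y$ of odd tokens is a sum of independent indicators, so $\mathbb Ee^{-Y}\le e^{-0.63\mu}$.

Let $J$ be the total number of tokens stopping at nodes that receive at least two tokens, at least one of them odd. Then $X(Q)\ge Y-J$. Let $\mu_v$ be the expected number of odd tokens stopping at $v$. The expected number of all tokens stopping at $v$ is $\epsilon$.

To bound $\mathbb E e^J$, sum over the possible nodes counted in $J$ and over the sets of origins of their tokens. These sets are disjoint, so the corresponding events are independent. This gives
$$
\mathbb Ee^{J}\le\prod_v\Big(1+\sum_{j\ge2}e^j\mu_v\frac{\epsilon^{j-1}}{(j-1)!}\Big)\le\exp\big(e(e^{e\epsilon}-1)\mu\big)\le e^{0.4\mu}.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

For a set $W$ of atoms, join two of its members if some token touches both. The resulting components are the *clusters* of $W$. We say that $W$ is *attached* to $I\subseteq W$ if each of its clusters meets $I$.

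Put $w=\ell+2\Delta K$ and $\theta=1/(16e\,w(\ell+2))$.

**Lemma 4.3.** *For every fixed set $I$ of atoms,*
$$
\mathbb E\sum_{W\text{ attached to }I}\ \ \sum_{\substack{Q\subseteq W\\ \mu(Q)\ge10h\,m(Q)}}\theta^{|W|}\,e^{h\,m(Q)-X(Q)/2}\ \le\ 1 .
$$

*Proof.* A possible token $\omega$ consists of an origin and a trajectory. Let $p(\omega)$ be its probability. Each token touches at most $\ell+2$ atoms. By double stochasticity, the sum of $p(\omega)$ over the possible tokens touching a given atom is at most $w$.

If $W$ is attached to $I$, build a forest with roots $I$ as follows. While an atom of $W$ is missing, choose a token touching both a present atom and a missing one. Place the token below the present atom, and place below the token all the missing atoms of $W$ that it touches. No token is used twice, and at most $|W\setminus I|$ tokens are used.

Let $y=2e\theta$. Give a possible forest the weight $y^{|W\setminus I|}\prod_\omega p(\omega)$. The trees with a given root have total weight at most 2. This follows by induction on the depth, since one more level gives total weight at most
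$$
\exp\big(w\,((1+2y)^{\ell+2}-1)\big)\le\exp\big(w(e^{1/(4w)}-1)\big)<2 .
$$
So all the forests together have weight at most $2^{|I|}$.

Fix a forest and an admissible $Q$. Its tokens all occur with probability $\prod p(\omega)$ if their origins are distinct, and with probability zero otherwise. Prescribing the token of one agent lowers $X(Q)$ by at most 2. By Lemma 4.2, the expectation of $e^{hm(Q)-X(Q)/2}$ given these tokens is at most $e^{|W\setminus I|}$.

There are at most $2^{|W|}$ choices of $Q$. The expectation in the statement is therefore at most
$$
\sum_{\text{forests}}(2e\theta)^{|W|}\prod_\omega p(\omega)\le(2y)^{|I|}\le1. \qquad ∎
$$

## V. Analysis of the Distributed Dynamics

### A. Tracing a Cut Backward

Fix times $t_0<T$ and a nonempty proper subset $S\subset V$, and put $b=|\partial_{H_T}S|$. Starting from $S_T=S$, define for $t=T-1,\dots,t_0$:

- $R_t$, the union of the cells of $\mathcal P_t$ contained in $S_{t+1}$;
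- $S_t$, a smoothing of $R_t$ in $G_t$;
- $\mathcal A_t$, the set of atoms of this smoothing.

Also put $\mathcal A_T=\partial_{H_T}S$. Ties are broken arbitrarily. We use the following observation twice.

> $(*)$ If $v\in S_{t+1}\setminus R_t$, then the cell of $v$ contains an edge of $B_t$ with exactly one end in $S_{t+1}$. The detour of that edge contains an edge of $\mathcal A_{t+1}$.

A cluster $Q$, of any set of atoms, is *lucky* if $X(Q)\ge h\,m(Q)$. Its *witnesses* are then the first $h\,m(Q)$ lone $Q$-odd tokens, in the order of their origins.

Let $Q$ be a lucky cluster of $\mathcal A_t$. A witness of $Q$ touches no atom of $\mathcal A_t\setminus Q$, so it is $\mathcal A_t$-odd. This means that it has one end $u\in R_t$ and one end $v\notin R_t$. In particular, $uv\in M_{t+1}$.

We assign to this witness a *child* in $\mathcal A_{t+1}$. If $v\notin S_{t+1}$, the child is $uv$. Otherwise it is an edge given by $(*)$. In both cases,

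$$
\text{the child has an end within $B_{t+1}$-distance $\rho$ of the cell of $v$ in $\mathcal P_t$.} \tag{4}
$$

Atoms are now classified backward in time. All atoms of $\mathcal A_T$ are *good*. A cluster of $\mathcal A_t$ is *good* if it is lucky and at least half of its witnesses have good children. Otherwise it is *bad*. Each atom inherits the status of its cluster.

**Lemma 5.1.** *Take lucky clusters of $\mathcal A_t$ with total mass $m$, and select at least half of the witnesses of each. The children of the selected witnesses have total mass at least $2m$. Consequently,*

$$
\text{the good atoms of }\mathcal A_{T-a}\text{ have total mass at most }2^{-a}\Lambda b. \tag{5}
$$

*Proof.* For a given child, (4) leaves at most $2\Delta^{\rho+1}$ possible cells. Each cell contains ends of at most $2\Delta K$ lone tokens. So an edge is the child of at most $\kappa K$ witnesses.

Different clusters have different witnesses, and at least $hm/2$ are selected. Their children thus have mass at least $\Lambda hm/(2\kappa K)\ge2m$, by (3). Applying this to the good clusters shows that the good mass at least halves with each backward step, which gives (5). ∎

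A *site* is a pair $(C,t)$ with $C\in\mathcal P_t$ and $t_0\le t\le T$. The set of sites is deterministic. A cell atom is located at its own site, and an edge atom at the site of its smaller end.

A site $(C,t)$ is *occupied* if an atom of $\mathcal A_t$ is located there. An occupied site is *good* if it carries a good atom, and *bad* otherwise. These notions depend on $S$, but the next bound covers all $S$ at once. Put $q=e^{-h/8}$.

**Lemma 5.2.** *If $\ell$ is large enough, then every deterministic set $\Sigma$ of sites satisfies*
$$
\Pr[\text{for some }S,\text{ all sites of }\Sigma\text{ are bad}]\le q^{|\Sigma|}.
$$

*Proof.* We define a weighted count of objects that do not refer to $S$, show that its expectation is at most 1, and then show that it is large on the event in question. We may assume that $\Sigma$ has no site at time $T$. Let $\Sigma_t$ be its part at time $t$.

*Histories.* For a set $W$ of atoms of round $t$, consider the cells that contain an end of a witness of a lucky cluster of $W$. Let $N_t(W)$ be the set of edges of $G_{t+1}$ with an end within $B_{t+1}$-distance $\rho$ of such a cell. Put $\varphi=1/(\kappa DK^2)$. Since $h\le K$, we have $|N_t(W)|\le m(W)/\varphi$. Also, at most $1/\varphi$ atoms are located at any site.

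A *history* is a sequence $(I_t,W_t,Q_t)$, for $t_0\le t<T$, that satisfies the following conditions, with $W_{t_0-1}=\emptyset$.

1. Each atom of $I_t$ belongs to $N_{t-1}(W_{t-1})$ or is located at a site of $\Sigma_t$.
2. $W_t$ is attached to $I_t$.
3. $Q_t\subseteq W_t$ and $\mu(Q_t)\ge10h\,m(Q_t)$.

Its weight is

$$
\prod_{t=t_0}^{T-1}\Big[\varphi^{|I_t|}e^{-m(W_{t-1})-|\Sigma_t|}\Big]\Big[\theta^{|W_t|}e^{h\,m(Q_t)-X(Q_t)/2}\Big]. \tag{6}
$$

Given the earlier terms, the candidates for membership in $I_t$ are determined by $\mathcal F_t$. There are at most $(m(W_{t-1})+|\Sigma_t|)/\varphi$ of them. So the first bracket sums to at most 1 over $I_t$.

For each $I_t$, Lemma 4.3 bounds by 1 the expectation, given $\mathcal F_t$, of the sum of the second bracket. Taking conditional expectations from $t=T-1$ down to $t_0$, we find that the total weight of all histories has expectation at most 1.

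*A heavy history.* Suppose that all sites of $\Sigma$ are bad for some $S$, and choose a bad atom at each. Define, forward in time:

- $I_t$, the chosen atoms at time $t$ together with the bad children of the witnesses of the lucky clusters of $W_{t-1}$;
- $W_t$, the union of the clusters of $\mathcal A_t$ that meet $I_t$;
- $Q_t$, the union of the unlucky clusters of $W_t$.

By (4) and Lemma 4.1, this is a history. Its total mass $m=\sum_tm(W_t)$ is at least $|\Sigma|$.

Every cluster of $W_t$ is bad. If such a cluster is lucky, then more than half of its witnesses have bad children. In that case $t+1<T$, and these children lie in $W_{t+1}$. By Lemma 5.1, the lucky clusters of the history have total mass at most $m/2$. Hence $\sum_tm(Q_t)\ge m/2$.

No token touches two clusters, so $X$ is additive over them and $X(Q_t)\le h\,m(Q_t)$. The weight (6) is therefore at least $(\varphi\theta e^{-2})^me^{hm/4}$. Now $1/(\varphi\theta)$ is bounded by a polynomial in $\ell$, while $h$ has order $\ell^{1/5}$. So for large $\ell$,

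$$
\varphi\,\theta\, e^{-2}e^{h/8}\ge1 . \tag{7}
$$

The weight is then at least $e^{hm/8}\ge q^{-|\Sigma|}$, and Markov's inequality proves the lemma. ∎

### B. Convergence to a Well-Connected Graph

It remains to bound the size of $S$ by a number of occupied sites.

Let $\mathcal Y$ be the graph on $V\times\{t_0,\dots,T\}$ with a *horizontal* copy of $B_t$ at each time $t$ and *vertical* edges from $(v,t)$ to $(v,t+1)$. Contracting each cell gives a graph $\Gamma_0$ on the sites, with maximum degree at most $2\Delta^2K$.

Put $r=3\rho+7$, and let $\Gamma$ join sites at $\Gamma_0$-distance at most $r$. This graph is deterministic, and its degree is less than $d=(2\Delta^2K)^{r+1}$. For large $\ell$,

$$
2e\,d\,q\le e^{-2}. \tag{8}
$$

Let $\Sigma^*(S)$ be the set of occupied sites joined to an occupied site at time $T$ by a path of occupied sites in $\Gamma$.

**Lemma 5.3.** *If $\Sigma^*(S)$ has no site at time $t_0$, then $\min\{|S|,n-|S|\}\le d^2|\Sigma^*(S)|$.*

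*Proof.* Color $(v,t)$ according to whether $v\in S_t$. Call an edge of $\mathcal Y$ *cut* if its ends have different colors. A *face* is the cycle formed by an edge of $B_t$, its detour at time $t+1$, and the two vertical edges joining them. Every face has an even number of cut edges.

Let $Z$ be the set of cut edges that can be reached from a horizontal cut edge at time $T$ by steps between cut edges on a common face. Then $Z$ contains all or none of the cut edges of each face. In particular, it meets each face in an even number of edges.

We first bound $|Z|$ by assigning an occupied site to each cut edge. A horizontal cut edge is itself an atom, and we use its site. For a vertical cut edge from $(v,t)$ to $(v,t+1)$, either the cell of $v$ belongs to $\mathcal A_t$, or $v\in S_{t+1}\setminus R_t$. We use the site of that cell in the first case, and the site of the edge given by $(*)$ in the second.

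The assigned site is always within $\Gamma_0$-distance $\rho+2$ of both ends of the edge. Faces have length at most $\rho+3$, so cut edges on a common face receive sites that are equal or adjacent in $\Gamma$. Thus the edges of $Z$ receive sites in $\Sigma^*(S)$. Each site is assigned at most $d^2$ times, so $|Z|\le d^2|\Sigma^*(S)|$. By hypothesis, $Z$ has no horizontal edge at time $t_0$.

Now let $z_t(v)$ be, modulo 2, the indicator of $v\in S$ plus the number of vertical edges of $Z$ at $v$ between times $t$ and $T$. We claim that an edge $uv$ of $B_t$ lies in $Z$ exactly when $z_t(u)\ne z_t(v)$. This holds at time $T$. It passes from $t+1$ to $t$ because $Z$ meets the face of $uv$ evenly.

Since $B_{t_0}$ is connected, $z_{t_0}$ is constant. If it is 0, every node of $S$ has a vertical edge in $Z$. If it is 1, every node outside $S$ has one. In both cases $\min\{|S|,n-|S|\}\le|Z|$. ∎

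**Theorem 5.4.** *Let $\Delta\ge2$, $\rho\ge1$ and $0<\epsilon\le1/20$. There is $\ell_0=\ell_0(\Delta,\rho,\epsilon)$ such that the following holds for every $\ell\ge\ell_0$, with constants $c,C,n_0>0$ depending only on $\Delta,\rho,\epsilon,\ell$.*

*Run Algorithm 1 on $n\ge n_0$ agents, with any base sequence, initial shortcuts and adversary as in Section IV-A. For each $T\ge C\log n$, with probability at least $1-n^{-5}$,*
$$
|\partial_{H_T}S|\ \ge\ \frac{c\,|S|}{\log(en/|S|)}\qquad\text{for all } S \text{ with } 1\le|S|\le n/2 .
$$

*Proof.* Put $j=\lceil7\log n\rceil$ and $t_0=T-\lceil\log_2(\Lambda Dn)\rceil-rj$. For a suitable $C$, we have $t_0\ge0$. We exclude two events.

*First event: $\Sigma^*(S)$ reaches time $t_0$ for some $S$.* Since $b\le Dn$, (5) shows that no good site is more than $\log_2(\Lambda Dn)$ rounds before $T$. A step in $\Gamma$ changes the time by at most $r$. So a simple path of occupied sites from time $t_0$ to time $T$ begins with $j$ bad sites.

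There are at most $nd^{\,j}$ possible initial segments. By Lemma 5.2 and (8), the event has probability at most $n(dq)^j\le n^{-6}$.

*Second event: for some $1\le b\le n$ and some $S$ with $|\partial_{H_T}S|=b$, the set $\Sigma^*(S)$ has at least $x_b=\lceil8\Lambda b\log(en/b)\rceil$ bad sites.*

Fix $b$. We first count the possible sets $\mathcal O$ of good sites. For $0<\lambda\le1$, a set of at most $n$ elements has at most $\lambda^{-i}e^{\lambda n}$ subsets of size at most $i$. Apply this at time $T-a$ with $i=2^{-a}\Lambda b$, as allowed by (5), and $\lambda=2^{-a}b/n$. The number of choices of $\mathcal O$ is at most
$$
\exp\Big(\sum_{a\ge0}2^{-a}b\,\big[\Lambda\log(2^an/b)+1\big]\Big)\le e^{4\Lambda b\log(en/b)} .
$$
Moreover, $|\mathcal O|\le2\Lambda b\le x_b$.

Occupied sites at time $T$ are good. Hence a breadth-first search from $\mathcal O$ through bad sites finds $x_b$ of them. The search examines at most $2dx_b$ neighbors and accepts exactly $x_b$. Given $\mathcal O$, it therefore has at most $\binom{2dx_b}{x_b}\le(2ed)^{x_b}$ possible outcomes.

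By Lemma 5.2 and (8), the probability for this $b$ is at most
$$
e^{4\Lambda b\log(en/b)}(2edq)^{x_b}\le e^{-12\Lambda b\log(en/b)}\le n^{-12}.
$$
Summing over $b$ gives at most $n^{-11}$.

*Conclusion.* Outside both events, Lemma 5.3 gives a constant $C_1$ such that

$$
\min\{|S|,n-|S|\}\le C_1\,b\log(en/b)\qquad\text{whenever } 1\le b=|\partial_{H_T}S|\le n. \tag{9}
$$

Let $s=|S|\le n/2$. If $b\ge s$, the theorem holds for any $c\le1$. Otherwise put $u=s/b$. Then (9) reads
$$u\le C_1\log(en/s)+C_1\log u .$$
Since $C_1\log u\le u/2+C_2$ for a constant $C_2$, we get $u\le2(C_1+C_2)\log(en/s)$. ∎

**Corollary 5.5.** *Under the hypotheses of Theorem 5.4, there are constants $c',C'>0$ such that, with probability at least $1-n^{-5}$:*

1. *$\alpha(H_T)\ge c'/\log^2n$.*
2. *For every $1\le b\le n$, deleting any $b$ edges of $H_T$ leaves a component that misses at most $C'b\log(en/b)$ agents.*

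*Proof.* The first claim follows from (2). For the second, every union of components of the remaining graph has at most $b$ outgoing edges in $H_T$, and $b\log(en/b)$ increases on $[1,n]$. If a component has at least $n/2$ nodes, apply (9) to it. Otherwise some union of components has between $n/4$ and $3n/4$ nodes. Then (9) gives $n\le4C_1b\log(en/b)$, and the claim is trivial. ∎

Since $M_0$ is arbitrary, these guarantees return within $O(\log n)$ rounds after any loss or rearrangement of the shortcuts.

### C. Formation of a Random Regular Graph

The graphs $H_t$ can be used to form a random regular graph, the target structure of [1], on a separate set of links.

Fix $p\ge2$ and arbitrary initial permutations $\pi_1,\dots,\pi_p$ of $V$, for instance identities. Agent $u$ has one additional link to each $\pi_i(u)$. These links form a $2p$-regular multigraph $O_t$, with loops allowed. Tokens do not use them.

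Let each round last one unit of time. During round $t$, for each $i$, every edge $xy$ of $H_t$ has an independent Poisson clock of rate 1. When it rings, $\pi_i$ is replaced by $(xy)\circ\pi_i$. In other words, the adjacent agents $x$ and $y$ exchange one link end each, as in a flip.

We use two published results. For $g$ on the symmetric group, let $\mathcal D_{xy}(g)=\mathbb E\,[g((xy)\circ\pi)-g(\pi)]^2$, with $\pi$ uniform. The logarithmic Sobolev inequality for random transpositions [15], [16] states that, for an absolute constant $C_0$ and all $g$ with $\mathbb Eg^2=1$,

$$
\mathbb E[g^2\log g^2]\le C_0\,\frac{\log n}{n}\sum_{x,y}\mathcal D_{xy}(g). \tag{10}
$$

Friedman's theorem [17] states that, for fixed $p\ge2$ and $\eta>0$, the multigraph of $p$ independent uniform permutations has second adjacency eigenvalue at most $2\sqrt{2p-1}+\eta$ with probability $1-o(1)$.

**Theorem 5.6.** *Assume the hypotheses of Theorem 5.4, and assume that the adversary observes neither the permutations nor their clocks. There is a constant $C''$ such that, for large $n$ and $T\ge C''\log^8n$, the permutations at time $T$ are within total variation distance $n^{-2}$ of independent uniform permutations. Consequently, for each fixed $\eta>0$, with probability $1-o(1)$,*
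$$\alpha(O_T)\ge2p-2\sqrt{2p-1}-\eta .$$

*Proof.* By Corollary 5.5, with probability at least $1-n^{-4}$, we have $\alpha(H_t)\ge c'/\log^2n$ in each of the last $\lfloor\frac12C''\log^8n\rfloor$ rounds before $T$. Condition on such a sequence $(H_t)$. The permutations then evolve independently.

In each of these rounds, the lazy walk on $H_t$ has all its $s$-step transition probabilities at least $1/(2n)$, for some $s=O(\log^3n)$.

If $x$ and $y$ are joined by a path of at most $s$ edges, then $(xy)$ is a product of at most $2s$ transpositions along the path, using each edge at most twice. By the Cauchy–Schwarz inequality, $\mathcal D_{xy}\le4s\sum_e\mathcal D_e$, where the sum runs over the path.

Average this over the loop-erased $s$-step walk from $x$, and sum over $x$. In total, each edge is traversed at most $s$ times in expectation. Hence
$$
\frac1{2n}\sum_{x,y}\mathcal D_{xy}\le4s^2\sum_{e\in H_t}\mathcal D_e .
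$$

Let $f$ be the density of one permutation with respect to the uniform law. Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, the entropy $\mathbb E[f\log f]$ decreases at rate at least $2\sum_{e\in H_t}\mathcal D_e(\sqrt f)$. By (10) and the last display, it decays exponentially at rate $\Omega(\log^{-7}n)$.

The entropy never exceeds $n\log n$, so for large $C''$ it is at most $n^{-8}$ at time $T$. Pinsker's inequality gives the first claim, and Friedman's theorem gives the second. ∎

## VI. Tightness of the Bounds

A static path shows that neither Theorem 5.4 nor the first part of Corollary 5.5 can be improved in general.

**Proposition 6.1.** *Let every $B_t$ be the same path on $n$ nodes, and let every $A_t$ be empty.*

1. *If $M_0=\emptyset$, then (1) can hold for $H_t$ only if $t\ge\log n/\log\ell-O(1)$.*
2. *Let $t\ge1$ and $\log n\le s\le n/20$. With probability $1-o(1)$, some set of $s$ agents has $O(s/\log(n/s))$ outgoing edges in $H_t$. Also, with probability $1-o(1)$, $\alpha(H_t)=O(1/\log^2n)$.*

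*Proof.* By induction, if $M_0=\emptyset$, every edge of $H_t$ joins nodes at distance at most $\ell^t$ along the path. Degrees are at most 4, so the first half of the path has at most $4\ell^t$ outgoing edges. This proves the first claim.

For the second, put $j=\lfloor\log(n/s)\rfloor$ and take $\lfloor n/j\rfloor$ disjoint intervals of $j$ nodes. Call an interval *bare* if no token of round $t-1$ has an end in it.

Given $\mathcal F_{t-1}$, an interval is bare with probability at least $e^{-4\epsilon j}\ge(s/n)^{1/5}$, because $1-x\ge e^{-2x}$ on $[0,1/2]$. The expected number of bare intervals is thus at least
$$\frac n{2j}\Big(\frac sn\Big)^{1/5}\ge \frac{n^{4/5}}{2\log n}.$$
Changing one agent's token changes their number by at most 2. By the bounded differences inequality [18], with probability $1-o(1)$ there are at least $\frac n{4j}(s/n)^{1/5}\ge\lceil s/j\rceil$ bare intervals.

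Take $\lceil s/j\rceil$ of them and shorten one so that the union has $s$ nodes. This set has at most $2\lceil s/j\rceil$ outgoing edges.

For $s=\lceil\log n\rceil$, a bare interval has length of order $\log n$. A tent function on it, with its mean subtracted, has Rayleigh quotient $O(1/\log^2n)$. ∎

The argument for the first claim applies to every bounded-degree rule that creates links only within a constant distance in each round. So the logarithmic time is optimal among all such rules.

## VII. Conclusions

We analyzed a memoryless rule that maintains about $\epsilon n$ shortcuts on a connected base graph of bounded degree, using random walks of a large constant length. After $O(\log n)$ rounds, the network satisfies the cut bound known for uniformly random shortcuts. Both the time and the cut bound are tight on a path. The result tolerates local rewiring of the base graph that is independent of the shortcuts, together with adaptively chosen links of bounded degree. With a constant number of further links per agent, hidden from the adversary, it also yields a random regular multigraph in polylogarithmic time.

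Two questions remain open here. One is whether the base graph may also be rewired in response to the shortcuts, since our counting argument needs the graph of sites to be deterministic. The other is whether a rule of this kind can reach constant algebraic connectivity in $O(\log n)$ rounds.
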